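# Classifying the Critical Subspaces of Feedback Controllability for Stable Symmetric Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedforward and feedback control give two ways to rank the subspaces of a linear dynamical system. The first leads to Principal Components Analysis (PCA). The second leads to minimizing $\mathrm{Tr}(PQ)$, where $P$ and $Q$ solve the regulator and filter Riccati equations. For stable symmetric dynamics with isotropic noise and the canonical regulator cost, Kumar, Frank and Bouchard proved that the PCA subspace is a critical point of $\mathrm{Tr}(PQ)$. They left global optimality open beyond two dimensions.

In that setting we classify all critical points, in every dimension and at every gain shared by filter and regulator. The critical subspaces are exactly the invariant subspaces, each has the same Morse index as for PCA, and every local minimizer is a PCA subspace and a global minimizer.

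With the same noise and cost, we then leave the symmetric class, assuming a spectral gap at the projection dimension. Near a symmetric system, the local minimizer remains unique, and its angles to PCA are given to first order by an explicit rescaling of $A^\top A-AA^\top$. For normal systems, we find the sharp condition on the two decay rates at the gap under which PCA is globally optimal at all oscillation frequencies. Without this condition, the overlap of the two subspaces can be arbitrarily close to chance.

## 1 Introduction

Dimensionality reduction of neural population activity can be given a control-theoretic meaning. For a stable linear system driven by white noise, the stationary covariance is the controllability Gramian, so PCA selects the directions that are cheapest to reach in open loop (Moore, 1981). Kumar, Frank and Bouchard (2024) introduced a closed loop counterpart, Feedback Controllability Components Analysis (FCCA). It is based on $\mathrm{Tr}(PQ)$, the sum of the squared LQG singular values of Jonckheere and Silverman (1983). To interpret a difference between the two subspaces, one needs to know when they must agree.

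Theorem 2 of Kumar et al. addresses this question for symmetric stable dynamics with distinct eigenvalues, isotropic noise and the canonical regulator cost. Its proof shows that the slow eigenspace is optimal for PCA and is a critical point of $\mathrm{Tr}(PQ)$. The authors report global optimality for the feedback cost only for projections from two dimensions to one.

The closest results on the full landscape of such Riccati costs require small gain. For stable dynamics, generic weights and a sufficiently small signal-to-noise ratio, Belabbas (2016) classified the critical sensors for a weighted trace of the filtering error and showed that there is one local minimizer. Chen (2018) proved that the slowest eigenvector is the optimal single actuator and sensor for the LQG cost of a symmetric stable system with distinct eigenvalues, again at small gains. Without a small parameter, landscapes on isospectral manifolds are understood for linear functions (Brockett, 1991). Local minimizers are also known to be global for strictly convex unitarily invariant norms of a matrix difference (Massey, Rios and Stojanoff, 2018). Riccati costs have neither form.

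Here we classify the critical points of the feedback cost for all stable symmetric systems with isotropic noise and the canonical regulator cost, with no restriction on dimension or on the size of the gain (Theorem 1). In particular, the slow eigenspace is globally optimal and there are no spurious local minima. The theorem allows repeated eigenvalues, unequal gains across channels and a family of spectral costs. That family contains the mean squared filtering error, so the theorem also removes the small gain assumption from Belabbas's classification when the dynamics are symmetric and the weights are the identity. The main new step is a rigidity lemma, which computes one inner product of commutators in two ways and obtains opposite signs.

We then examine the proposal of Kumar et al., supported by their simulations, that non-normality governs the divergence between the two subspaces. Here we assume equal gains and a spectral gap at the projection dimension. Near symmetric systems we prove the proposal to first order, with explicit coefficients (Theorem 2). Far from symmetry it needs a qualification, because oscillations can separate the subspaces even when the dynamics are normal. Theorem 3 gives the sharp gap condition that rules this out. All three theorems concern the Riccati cost treated in the proof of Kumar et al. The reweighted cost that they fit to recordings behaves differently (Section 6).

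## 2 Feedforward and feedback costs of a subspace

Throughout, the state follows $dx=Ax\,dt+dw$, where $w$ is a standard Wiener process in $\mathbb R^N$ and $A$ is stable, meaning that its eigenvalues have negative real part. A subspace of dimension $d$, with $1\le d<N$, is the row space of a matrix $C\in\mathbb R^{d\times N}$ with $CC^\top=I_d$. We write
$$[U,V]=UV-VU,\qquad \{U,V\}=UV+VU,\qquad \langle U,V\rangle=\mathrm{Tr}(U^\top V),$$
and $\|\cdot\|$ is the Frobenius norm.

### 2.1 PCA Minimizes the Feedforward Cost

The stationary covariance $\Pi$ solves $A\Pi+\Pi A^\top+I=0$. The feedforward controllability (FFC) cost is
$$J_{\rm FF}(C)=-\log\det C\Pi C^\top. \tag{1}$$
It depends only on the row space of $C$. Its minimizers are the PCA subspaces, which are spanned by $d$ leading eigenvectors of $\Pi$.

### 2.2 LQG Singular Values Define a Family of Feedback Costs

Fix channel gains $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ with $\gamma_1\ge\dots\ge\gamma_d>0$, and put $\gamma_i=0$ for $i>d$. Let $E=C^\top\Gamma C$. Let $Q$ and $P$ be the unique positive definite solutions (Lancaster and Rodman, 1995) of
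$$AQ+QA^\top+I-QEQ=0,\qquad A^\top P+PA+I-PEP=0. \tag{2}$$
The matrix $Q$ is the error covariance of the Kalman filter that observes $\Gamma^{1/2}Cx$ in unit white noise. The matrix $P$ gives the optimal cost of the regulator with input matrix $C^\top\Gamma^{1/2}$ and canonical running cost $x^\top x+u^\top u$. The feedback controllability (FBC) cost is
$$J(E)=\mathrm{Tr}(PQ). \tag{3}$$
For $\Gamma=I_d$ and symmetric $A$, this is the objective in the proof of Theorem 2 of Kumar et al. (their Appendix A.2).

More generally, let $\mu_1^2,\dots,\mu_N^2$ be the eigenvalues of $PQ$, with $\mu_k>0$, and set
$$J_f(E)=\sum_{k=1}^N f(\mu_k).$$
We call $f:(0,\infty)\to\mathbb R$ *admissible* if it is smooth and $\mu^2f'(\mu)$ is positive and nondecreasing. Examples are $\log\mu$ and $\mu^p$ for every $p>0$. The choice $f(\mu)=\mu^2$ gives $J$. For symmetric $A$, the choice $f(\mu)=\mu$ gives $\mathrm{Tr}\,Q$.

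As $C$ varies, $E$ ranges over the compact manifold $\mathcal O_\Gamma$ of symmetric matrices with eigenvalues $\gamma_1,\dots,\gamma_N$. Critical points and minimizers always refer to this manifold. Every tangent vector at $E$ is the velocity of a curve $e^{t\Omega}Ee^{-t\Omega}$ with $\Omega$ real and skew-symmetric. When $\Gamma=\gamma I_d$, we identify $E$ with its range, so that $\mathcal O_\Gamma$ is the manifold of $d$-dimensional subspaces.

## 3 Feedforward and feedback costs share their critical points in symmetric systems

**Theorem 1.** *Let $A=-S$, where $S$ is symmetric with eigenvalues $0<s_1\le\dots\le s_N$. Let $f$ be admissible and let the gains $\Gamma$ be arbitrary.*

*(a) A matrix $E\in\mathcal O_\Gamma$ is a critical point of $J_f$ if and only if $AE=EA$.*

*(b) At a critical point, choose an orthonormal basis in which $S=\mathrm{diag}(s_i)$ and $E=\mathrm{diag}(e_i)$. There are numbers $w_{ij}>0$, given in eq. 14, such that for every skew-symmetric $\Omega$,*
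$$J_f(e^{t\Omega}Ee^{-t\Omega})=J_f(E)+t^2\sum_{i<j}w_{ij}(s_j-s_i)(e_i-e_j)\,\Omega_{ij}^2+O(t^3). \tag{4}$$

*(c) Every critical point is either a global minimizer or has a direction of strictly negative curvature. The global minimizers are exactly the matrices $\sum_i\gamma_iv_iv_i^\top$, where the $v_i$ are orthonormal and $Sv_i=s_iv_i$. The minimum value is*
$$\sum_{i=1}^N f\!\left(\frac1{s_i+\sqrt{s_i^2+\gamma_i}}\right). \tag{5}$$

*(d) If $\Gamma=\gamma I_d$, then $J_f$ and $J_{\rm FF}$ have the same critical points and the same minimizers. At each critical point their Hessians have the same numbers of positive, negative and zero eigenvalues. If also $s_d<s_{d+1}$, the PCA subspace is the only local minimizer of $J_f$.*

All proofs are in the Appendix. Equation 4 says that a configuration can be improved whenever a faster mode receives more gain than a slower one. The substance of part (a) is that no mixture of modes with different decay rates can be stationary, even at high gain, where the filter learns about unobserved directions through the dynamics. If the decay rates and the gains $\gamma_1,\dots,\gamma_d$ are distinct, part (c) recovers the individual principal components in order.

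**Corollary 1.** *Under the assumptions of Theorem 1, the matrices in part (c) simultaneously minimize every unitarily invariant norm of $PQ$ on $\mathcal O_\Gamma$. If the $s_i$ are distinct, the negative gradient flow of $J_f$, in any smooth Riemannian metric, converges to the global minimizer from almost every initial point.*

## 4 Non-normality sets the first-order angle near symmetric systems

We now take $\Gamma=\gamma I_d$ and use the cost $J=\mathrm{Tr}(PQ)$. Write $A=-S+W$, with $S$ symmetric and $W$ skew-symmetric. Because Theorem 1 controls every critical point at $W=0$, it lets us follow the global minimizer as $W$ is turned on.

**Theorem 2.** *Fix $\gamma>0$ and a positive definite $S$ with eigenvalues $s_1\le\dots\le s_N$ and $s_d<s_{d+1}$. There are $\varepsilon,L>0$, depending only on $S$, $d$ and $\gamma$, such that the following holds for $A=-S+W$ whenever $W$ is skew-symmetric and $\|W\|<\varepsilon$.*

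*(a) The cost $J$ has exactly one local minimizer.*

*(b) Let $\theta_1\ge\theta_2\ge\cdots$ be the principal angles between this minimizer and the PCA subspace of $A$. In an orthonormal eigenbasis of $S$, define the $d\times(N-d)$ matrix*
$$\Theta_{ij}=\frac{(A^\top A-AA^\top)_{ij}}{2(s_j^2-s_i^2)},\qquad i\le d<j,$$
*and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Then*
$$|\theta_k-\sigma_k|\le L\|W\|^2\qquad\text{for }1\le k\le\min(d,N-d).$$

Reversing $W$ exchanges the filter and the regulator, so the feedback subspace does not move at first order. The first-order divergence comes entirely from the motion of the PCA subspace. Kumar et al. plotted subspace angles against $\|A^\top A-AA^\top\|$. Theorem 2 shows that, near symmetry, the relevant part of this commutator is the block that couples retained modes to discarded ones.

## 5 Oscillations can separate the two subspaces in normal systems

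Kumar et al. treat stable normal matrices and stable symmetric matrices as interchangeable. However, a damped rotation is stable and normal without being symmetric, and this distinction changes the answer.

**Theorem 3.** *Let $\Gamma=\gamma I_d$. In (a) and (b), let $A$ be stable and normal, with eigenvalues $-s_k+\mathrm i\omega_k$, where $s_1\le\dots\le s_N$ and $s_d<s_{d+1}$.*

*(a) The PCA subspace is the unique global minimizer of $J$ if*
$$8s_{d+1}^4\ \ge\ \sqrt{s_d^2+\gamma}\,\Big(s_d+\sqrt{s_d^2+\gamma}\Big)^3. \tag{6}$$

*(b) If eq. 6 fails, there is a finite $\omega_*$, depending only on $s_d$, $s_{d+1}$ and $\gamma$, such that the PCA subspace is not a local minimizer of $J$ whenever $|\omega_d-\omega_{d+1}|>\omega_*$.*

*(c) Let $d$ and $N$ be even and let $\eta>0$. There is a stable normal $A$, with distinct eigenvalues and a unique PCA subspace, such that the principal angles between that subspace and any global minimizer of $J$ satisfy*
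$$\left|\frac1d\sum_{k=1}^d\cos^2\theta_k-\frac dN\right|<\eta.$$

When $N\ge3$, at least one of the modes $d$ and $d+1$ can be made part of an oscillatory pair of arbitrary frequency. Hence eq. 6 is the weakest condition on $(s_d,s_{d+1},\gamma)$ that guarantees optimality of PCA for all normal systems. The value $d/N$ in part (c) is the expected overlap with a uniformly random subspace.

Intuitively, one channel can serve several modes at once if they occupy different frequency bands. The effect already appears with $N=3$ and $d=\gamma=1$. For the normal matrix
$$A=\begin{pmatrix}-3/4&0&0\\0&-1&4\\0&-4&-1\end{pmatrix}, \tag{7}$$
the PCA direction is a strict local *maximizer* of $\mathrm{Tr}(PQ)$ (Appendix A.4).

## 6 Discussion

For stable symmetric dynamics with isotropic noise and equal gains, the feedforward cost and the canonical feedback cost have the same critical subspaces, Morse indices and minimizers. Disagreement between them therefore implies that $A$ is not symmetric. It need not imply that $A$ is non-normal. Non-normality is the leading cause near a symmetric system with a spectral gap, but oscillations provide a second mechanism.

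The choice of regulator cost matters. To estimate feedback controllability from recordings, Kumar et al. replace $P$ by the solution $\tilde P$ of a Riccati equation reweighted by $\Pi$. Their proof does not cover that variant, and Theorem 1 cannot be extended to it. Appendix A.5 gives a symmetric $2\times2$ system in which neither eigenvector minimizes $\mathrm{Tr}(\tilde PQ)$. We have not determined the landscape of that variant, or the landscape of $J$ under anisotropic noise or strong non-normality.

## A Appendix

### A.1 The Riccati equations in inverse form

Let $A$ be stable and $E\succeq0$. Put $X=Q^{-1}$ and $Y=P^{-1}$. Then eq. 2 becomes
$$\mathcal R_A(X)=E,\qquad \mathcal R_{A^\top}(Y)=E,\qquad\text{where }\ \mathcal R_A(X)=X^2+XA+A^\top X. \tag{8}$$
With $M=A+X$, we have $XM+M^\top X=E+X^2\succ0$. By Lyapunov's theorem, $-M$ is stable. The derivative of $\mathcal R_A$ at $X$ is the map $D\mapsto DM+M^\top D$, which is therefore invertible. The same argument applies to $Y$. By the implicit function theorem, $X$, $Y$ and $J$ are smooth in $(A,E)$.

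We will also use the standard comparison principle for symmetric $X'$:
$$\mathcal R_A(X')\preceq E\quad\Longrightarrow\quad X'\preceq X. \tag{9}$$
To see this, note that $D=X-X'$ satisfies $DM+M^\top D=Z$, where $Z=E-\mathcal R_A(X')+D^2\succeq0$. Hence $D=\int_0^\infty e^{-tM^\top}Ze^{-tM}dt\succeq0$.

### A.2 Proof of Theorem 1

We first recall the classical landscape of the FFC cost (Lemma 1). For the FBC cost, we solve the Riccati equation by completing the square and express stationarity as a commutation relation (Lemma 2). Lemma 3 shows that this relation forces the Riccati solution to commute with $S$. Lemma 4 then computes the Hessian.

**FFC cost**

**Lemma 1.** *The critical points of $J_{\rm FF}$ are the $S$-invariant subspaces. Suppose such a subspace is spanned by the eigenvectors indexed by $\mathcal I$. Write nearby subspaces as row spaces of $[\,I_d\ \ T\,]$, with the coordinates in $\mathcal I$ listed first. Then*
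$$J_{\rm FF}(T)=J_{\rm FF}(0)+\sum_{i\in\mathcal I,\ j\notin\mathcal I}\frac{s_j-s_i}{s_j}\,T_{ij}^2+O(\|T\|^4).$$

*Proof.* Here $\Pi=(2S)^{-1}$. Along a variation with $\dot CC^\top=0$, the derivative of eq. 1 is $-2\,\mathrm{Tr}\big((C\Pi C^\top)^{-1}C\Pi\dot C^\top\big)$. It vanishes for all such variations exactly when $C\Pi(I-C^\top C)=0$, that is, when the row space is invariant.

At an invariant subspace, write $\Pi=\Pi_\parallel\oplus\Pi_\perp$. Then
$$J_{\rm FF}(T)=\log\det(I+TT^\top)-\log\det(\Pi_\parallel+T\Pi_\perp T^\top).$$
Expanding the two logarithms gives the formula. $\square$

**FBC cost**

For $A=-S$, eq. 8 reads $(X-S)^2=S^2+E$. Its positive definite solution is
$$X=Y=S+R,\qquad R=(S^2+E)^{1/2}. \tag{10}$$
Thus $J_f(E)=\mathrm{Tr}\,\phi(X)$ with $\phi(x)=f(1/x)$. Admissibility of $f$ says exactly that
$$\psi(x):=-\phi'(x)=x^{-2}f'(1/x)$$
is positive and nonincreasing. Define
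$$\Psi=\psi(X),\qquad G=\int_0^\infty e^{-tR}\,\Psi\, e^{-tR}\,dt,\qquad K=\{X,G\}.$$
Then $G\succ0$ and $\{R,G\}=\Psi$. Since $X=R+S$,
$$K=\{X,G\}=\Psi+\{S,G\}. \tag{11}$$

Belabbas (2016) expresses stationarity as commutation of $E$ with the gradient in $E$. We rotate $S$ instead, which gives a condition better suited to our argument.

**Lemma 2.** *The matrix $E$ is a critical point of $J_f$ if and only if $[K,S]=0$.*

*Proof.* The cost is unchanged when $S$ and $E$ are conjugated by the same orthogonal matrix. So moving $E$ along $e^{t\Omega}Ee^{-t\Omega}$ has the same effect as fixing $E$ and moving $S$ along $e^{-t\Omega}Se^{t\Omega}$, with velocity $\dot S=[S,\Omega]$.

Differentiating $R^2=S^2+E$ gives $\{R,\dot R\}=\{S,\dot S\}$, and hence $\{R,\dot X\}=\{X,\dot S\}$. For symmetric $U$, the map $\{U,\cdot\}$ is self-adjoint. Therefore
$$\dot J_f=-\langle\Psi,\dot X\rangle=-\langle G,\{R,\dot X\}\rangle=-\langle K,\dot S\rangle=-\mathrm{Tr}([K,S]\,\Omega).$$
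As $[K,S]$ is skew-symmetric, this vanishes for every skew-symmetric $\Omega$ exactly when $[K,S]=0$. $\square$

**Lemma 3 (Rigidity).** *Let $S$, $X$ and $G$ be positive definite, and let $\Psi=\psi(X)$ with $\psi$ positive and nonincreasing. If eq. 11 holds and $[K,S]=0$, then $[S,X]=0$.*

*Proof.* Choose an orthonormal basis in which $S$ and $K$ are both diagonal. The entries of eq. 11 give
$$K_{ii}=\Psi_{ii}+2s_iG_{ii}>0,\qquad G_{ij}=-\frac{\Psi_{ij}}{s_i+s_j}\quad(i\ne j). \tag{12}$$
In particular, $K\succ0$. We determine the sign of
$$\Delta=\langle[S,X],[S,G]\rangle$$
in two ways.

*Step 1: $\Delta\ge0$.* By eq. 12,
$$\Delta=\sum_{i,j}(s_i-s_j)^2X_{ij}G_{ij}=-\sum_{i,j}\frac{(s_i-s_j)^2}{s_i+s_j}\,X_{ij}\Psi_{ij}.$$
For $a,b>0$, direct integration gives
$$\frac{(a-b)^2}{a+b}=2\int_0^\infty\big(ae^{-ta}-be^{-tb}\big)^2dt.$$
Setting $H_t=Se^{-tS}$, we obtain
$$\Delta=-2\int_0^\infty\langle[H_t,X],[H_t,\Psi]\rangle\,dt.$$
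The integrand does not depend on the orthonormal basis. In an eigenbasis of $X$, with eigenvalues $x_k$, it equals
$$\sum_{k,l}(H_t)_{kl}^2\,(x_k-x_l)\big(\psi(x_k)-\psi(x_l)\big).$$
This is nonpositive because $\psi$ is nonincreasing. Hence $\Delta\ge0$.

*Step 2: $\Delta<0$ unless $[S,X]=0$.* Since $X\succ0$, the equation $\{X,Z\}=[S,X]$ has a unique solution $Z$, which is skew-symmetric. The Leibniz rule gives
$$0=[S,K]=\{[S,X],G\}+\{X,[S,G]\}.$$
Therefore
$$\Delta=\langle Z,\{X,[S,G]\}\rangle=-\langle Z,\{G,\{X,Z\}\}\rangle=-\langle GZ+ZG,\ XZ+ZX\rangle.$$
Because $ZZ^\top=Z^\top Z$, two of the four terms combine as
$$\langle GZ,XZ\rangle+\langle ZG,ZX\rangle=\mathrm{Tr}(KZ^\top Z)\ge0.$$
The other two, $\langle GZ,ZX\rangle$ and $\langle ZG,XZ\rangle$, both equal $\|G^{1/2}ZX^{1/2}\|^2$. Thus
$$\Delta\le-2\,\|G^{1/2}ZX^{1/2}\|^2.$$

Together with Step 1, this forces $Z=0$, and so $[S,X]=0$. $\square$

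**Lemma 4.** *If $S=\mathrm{diag}(s_i)$ and $E=\mathrm{diag}(e_i)$, then eq. 4 holds with positive coefficients $w_{ij}$.*

*Proof.* Put
$$r_i=\sqrt{s_i^2+e_i},\qquad x_i=s_i+r_i,\qquad g_i=\frac{\psi(x_i)}{2r_i}>0,\qquad m_{ij}=-\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}\ge0,$$
where $m_{ij}=-\psi'(x_i)$ if $x_i=x_j$. The Daleckii–Krein formula for the derivative of a matrix function (Bhatia, 1997, Section V.3) gives, for symmetric $D$,
$$\mathrm{Tr}\,\phi(X+D)=\mathrm{Tr}\,\phi(X)-\sum_i\psi(x_i)D_{ii}+\frac12\sum_{i,j}m_{ij}D_{ij}^2+O(\|D\|^3).$$

Expand $e^{t\Omega}Ee^{-t\Omega}=E+tE_1+t^2E_2+O(t^3)$. Then
$$(E_1)_{ij}=(e_j-e_i)\Omega_{ij},\qquad (E_2)_{ii}=\sum_j(e_j-e_i)|\Omega_{ij}|^2. \tag{13}$$
The corresponding coefficients of $R$, which are also those of $X$, satisfy $\{R,R_1\}=E_1$ and $\{R,R_2\}=E_2-R_1^2$.

Fix $i<j$, and write $\rho=r_i+r_j$ and $u=(e_i-e_j)/\rho$, so that $(R_1)_{ij}=-u\,\Omega_{ij}$. Substitution shows that $J_f$ has no term of order $t$, and that its $t^2$ coefficient is $\sum_{i<j}c_{ij}\Omega_{ij}^2$ with
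$$c_{ij}=u\big[\rho(g_i-g_j)+u(g_i+g_j+m_{ij})\big].$$
From $2r_ig_i-2r_jg_j=-m_{ij}(x_i-x_j)$ we get
$$\rho(g_i-g_j)=-m_{ij}(x_i-x_j)-(r_i-r_j)(g_i+g_j).$$
From $e_i=r_i^2-s_i^2$ we get
$$u-(r_i-r_j)=\frac{(s_j-s_i)(s_i+s_j)}{\rho},\qquad u-(x_i-x_j)=\frac{(s_j-s_i)(x_i+x_j)}{\rho}.$$
Hence $c_{ij}=w_{ij}(s_j-s_i)(e_i-e_j)$, where
$$w_{ij}=\frac{(s_i+s_j)(g_i+g_j)+m_{ij}(x_i+x_j)}{(r_i+r_j)^2}>0. \tag{14}$$
$\square$

**Completion of the proof**

(a) If $E$ is critical, Lemmas 2 and 3 give $[S,X]=0$. Then $E=X^2-\{S,X\}$ commutes with $S$. Conversely, if $[S,E]=0$, all the matrices above are diagonal in one basis, and Lemma 2 shows that $E$ is critical.

(b) This is Lemma 4.

(c) Call a critical point *ordered* if $(s_j-s_i)(e_i-e_j)\ge0$ for all $i<j$. By eq. 4, every other critical point has a direction of strictly negative curvature. At an ordered point, we can permute the basis within the eigenspaces of $S$ so that $e_i=\gamma_i$. The ordered points are therefore exactly the matrices listed in (c), and by eq. 10 they all have the value in eq. 5. A global minimizer exists by compactness and must be ordered. Hence all ordered points are global minimizers.

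(d) By (a) and Lemma 1, the critical points of both costs are the invariant subspaces. In the chart of Lemma 1, the tangent vector generated by $\Omega$ has coordinates $T_{ij}=\Omega_{ji}$ for $i\in\mathcal I$ and $j\notin\mathcal I$. Both Hessians are diagonal in these coordinates, and in both the coefficient of $T_{ij}^2$ is a positive multiple of $s_j-s_i$. Since $\Pi=(2S)^{-1}$, the minimizers in (c) are the PCA subspaces. There is only one when $s_d<s_{d+1}$. $\square$

*Proof of Corollary 1.* For $\tau\in\mathbb R$ and $n\ge1$, the function $n^{-1}\log(1+e^{n(\mu^2-\tau)})$ is admissible. It converges to $(\mu^2-\tau)_+$ as $n\to\infty$. So the matrices in (c) minimize $\sum_i(\mu_i^2-\tau)_+$ for every $\tau$. The sum of the $k$ largest $\mu_i^2$ equals
$$\min_\tau\Big[k\tau+\sum_i(\mu_i^2-\tau)_+\Big],$$
so they minimize this sum for every $k$. The $\mu_i^2$ are the singular values of $PQ=Q^2$, and Ky Fan's dominance theorem (Bhatia, 1997, Theorem IV.2.2) gives the first claim.

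If the $s_i$ are distinct, eq. 4 shows that the finitely many critical points are nondegenerate. Every gradient trajectory on the compact manifold then converges to one of them. By the stable manifold theorem, the points attracted to a critical point of positive index form a set of measure zero. $\square$

### A.3 Proof of Theorem 2

Let $V_0$ be the orthogonal projector onto the first $d$ eigenvectors of $S$. Write $J_W$ for the cost when $A=-S+W$. This matrix is stable because its symmetric part is negative definite, so $J_W(E)$ is smooth in $(W,E)$. Fix a Riemannian metric on $\mathcal O_\Gamma$.

**Uniqueness.** By Theorem 1, $\gamma V_0$ is a nondegenerate minimizer of $J_0$. The implicit function theorem gives an open neighborhood $\mathcal U$ of it in which, for small $W$, the cost $J_W$ has exactly one critical point $E(W)$. This point depends smoothly on $W$.

Consider the continuous function
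$$\|\mathrm{grad}\,J_W\|+\max\{0,-\lambda_{\min}(\mathrm{Hess}\,J_W)\}.$$
By Theorem 1, it is positive on the compact complement of $\mathcal U$ when $W=0$. It therefore stays positive there for small $W$. It vanishes at any local minimizer, so all local minimizers lie in $\mathcal U$. Since a global minimizer exists, it equals $E(W)$, which proves (a).

**The feedback subspace.** Replacing $W$ by $-W$ replaces $A$ by $A^\top$ and exchanges $P$ with $Q$. Thus $J_{-W}=J_W$, and uniqueness gives $E(-W)=E(W)$. Consequently
$$E(W)/\gamma=V_0+O(\|W\|^2).$$

**The PCA subspace.** Put $\pi_i=1/(2s_i)$ and expand $\Pi=\mathrm{diag}(\pi_i)+\Pi_1+O(\|W\|^2)$, with $\Pi_1$ linear in $W$. The Lyapunov equation gives
$$(\Pi_1)_{ij}=\frac{W_{ij}(\pi_j-\pi_i)}{s_i+s_j}.$$
Since $\pi_d>\pi_{d+1}$, the PCA projector is smooth near $W=0$. Write it as $V=V_0+V_1+O(\|W\|^2)$. The identity $V^2=V$ shows that the two diagonal blocks of $V_1$ vanish. The identity $[V,\Pi]=0$ gives
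$$(V_1)_{ij}=\frac{(\Pi_1)_{ij}}{\pi_i-\pi_j}=-\frac{W_{ij}}{s_i+s_j},\qquad i\le d<j.$$
The matrix $A^\top A-AA^\top=2[W,S]$ has entries $2W_{ij}(s_j-s_i)$, so $(V_1)_{ij}=-\Theta_{ij}$. Therefore
$$\frac{E(W)}{\gamma}-V=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}+O(\|W\|^2).$$

The left side is a difference of two orthogonal projectors of rank $d$, so its $\min(d,N-d)$ largest eigenvalues are the $\sin\theta_k$. The corresponding eigenvalues of the block matrix are the $\sigma_k$. Weyl's inequality gives $\sin\theta_k=\sigma_k+O(\|W\|^2)$. Since $\sigma_k=O(\|W\|)$, part (b) follows. $\square$

### A.4 Proof of Theorem 3

We first show that $J$ is convex once the constraint on the spectrum of $E$ is dropped (Lemma 5). We then expand $J$ at the PCA subspace (Lemma 6). The expansion gives part (b), and together with convexity it gives part (a). Part (c) follows by averaging over fast rotations.

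**Lemma 5.** *For every stable $A$, the function $J$ is convex on the cone $E\succeq0$.*

*Proof.* Take $E_0,E_1\succeq0$ with solutions $X_0,X_1$ of eq. 8. Let $E_\lambda$ and $X_\lambda$ denote their convex combinations with weights $1-\lambda$ and $\lambda$. Then
$$\mathcal R_A(X_\lambda)=E_\lambda-\lambda(1-\lambda)(X_0-X_1)^2\preceq E_\lambda.$$
By eq. 9, $X(E_\lambda)\succeq X_\lambda$. The same holds for $Y$. The function $\mathrm{Tr}(X^{-1}Y^{-1})$ is nonincreasing in each positive definite argument, so it remains to show that it is jointly convex.

This joint convexity is a special case of results of Lieb (1973) and Ando (1979), and can be checked directly. Along the line $(X+tU,\,Y+tV)$, the $t^2$ coefficient is
$$\mathrm{Tr}(QUQUQP)+\mathrm{Tr}(QPVPVP)+\mathrm{Tr}(QUQPVP)=\|\alpha\|^2+\|\beta\|^2+\langle\alpha,\beta\rangle\ge0,$$
where $\alpha=Q^{1/2}UQP^{1/2}$ and $\beta=Q^{1/2}PVP^{1/2}$. $\square$

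Now let $A$ be as in (a) and (b). Choose an orthonormal eigenbasis $v_1,\dots,v_N$ of $\mathbb C^N$ that is closed under complex conjugation. In Lemma 6 and the proofs of (a) and (b), matrix entries refer to this basis.

The matrix $S=-(A+A^\top)/2$ commutes with $A$, so $\Pi=(2S)^{-1}$. The PCA subspace thus corresponds to $E_*=\mathrm{diag}(e_i)$, where $e_i=\gamma$ for $i\le d$ and $e_i=0$ otherwise. Put
$$r_i=\sqrt{s_i^2+e_i},\qquad q_i=\frac1{s_i+r_i},\qquad g_i=\frac{q_i^3}{r_i},\qquad z_{ij}=r_i+r_j+\mathrm i(\omega_j-\omega_i).$$

**Lemma 6.** *For a small real symmetric perturbation $D$ with $E_*+D\succeq0$,*
$$J(E_*+D)=J(E_*)-\sum_ig_iD_{ii}+\frac12\sum_{i,j}\kappa_{ij}|D_{ij}|^2+O(\|D\|^3),$$
*where*
$$\kappa_{ij}=\frac{g_i+g_j+2q_iq_j(q_i^2-q_iq_j+q_j^2)}{|z_{ij}|^2}+\frac{4q_i^2q_j^2(r_i+r_j)^2}{|z_{ij}|^4}>0. \tag{15}$$

*Proof.* At $E_*$, both equations in eq. 8 are solved by $\mathrm{diag}(1/q_i)$. Let subscripts 1 and 2 denote terms of first and second order in $D$. Expanding eq. 8 gives
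$$(X_1)_{ij}=\frac{D_{ij}}{z_{ij}},\qquad (Y_1)_{ij}=\frac{D_{ij}}{\overline{z_{ij}}},\qquad (X_2)_{ii}=(Y_2)_{ii}=-\frac1{2r_i}\sum_j\frac{|D_{ij}|^2}{|z_{ij}|^2}.$$
Inverting gives $(Q_1)_{ij}=-q_iq_j(X_1)_{ij}$, $(P_1)_{ij}=-q_iq_j(Y_1)_{ij}$ and
$$(Q_2)_{ii}=(P_2)_{ii}=q_i^2\sum_j\Big(\frac1{2r_i}+q_j\Big)\frac{|D_{ij}|^2}{|z_{ij}|^2}.$$
The linear term of $\mathrm{Tr}(PQ)$ is $2\sum_iq_i(Q_1)_{ii}=-\sum_ig_iD_{ii}$. The quadratic term is
$$2\sum_iq_i(Q_2)_{ii}+\mathrm{Tr}(Q_1P_1)=\sum_{i,j}\left(\frac{g_i+2q_i^3q_j}{|z_{ij}|^2}+\frac{q_i^2q_j^2}{z_{ij}^2}\right)|D_{ij}|^2.$$
Symmetrize in $i$ and $j$, using $z_{ji}=\overline{z_{ij}}$ and $\mathrm{Re}\,z^{-2}=2(\mathrm{Re}\,z)^2|z|^{-4}-|z|^{-2}$. This gives eq. 15. $\square$

**Proof of (a).** We have $g_1\ge\dots\ge g_d$ and $g_{d+1}\ge\dots\ge g_N$. Since $g_{d+1}=1/(8s_{d+1}^4)$, eq. 6 says precisely that $g_d\ge g_{d+1}$.

Let $E\in\mathcal O_\Gamma$ with $D=E-E_*\ne0$. Because $0\preceq E\preceq\gamma I$, we have $D_{ii}\le0$ for $i\le d$ and $D_{ii}\ge0$ for $i>d$. Also $\mathrm{Tr}\,D=0$. By Lemma 6, the function $\ell(t)=J(E_*+tD)$ satisfies
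$$\ell'(0)=-\sum_i(g_i-g_d)D_{ii}\ge0,\qquad \ell''(0)>0.$$
By Lemma 5 it is convex on $[0,1]$. Hence $J(E)=\ell(1)>\ell(0)=J(E_*)$.

**Proof of (b).** Equation 13 remains valid in the complex basis. Substituting it into Lemma 6 gives
$$J(e^{t\Omega}E_*e^{-t\Omega})=J(E_*)+\gamma t^2\sum_{i\le d<j}h_{ij}|\Omega_{ij}|^2+O(t^3),\qquad h_{ij}=g_i-g_j+\gamma\kappa_{ij}. \tag{16}$$
If eq. 6 fails, then $g_d<g_{d+1}$. By eq. 15, $\kappa_{d,d+1}$ decreases to zero as $|\omega_d-\omega_{d+1}|$ grows. So $h_{d,d+1}<0$ beyond a threshold $\omega_*$ that depends only on $s_d$, $s_{d+1}$ and $\gamma$.

In the original coordinates, let $\Omega$ be the real part of $v_dv_{d+1}^*-v_{d+1}v_d^*$. This matrix is real and skew-symmetric. In the eigenbasis, its block $i\le d<j$ is nonzero and is supported on $(d,d+1)$ and the complex conjugate pair of indices, which may be the same pair. Both pairs have the same value of $h_{ij}$. Hence $J$ strictly decreases in this direction.

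For the matrix in eq. 7, all $q_i$ equal $1/2$, while $g_1=1/10$ and $g_2=g_3=1/8$. For $j=2,3$ we have $r_1+r_j=9/4$ and $|z_{1j}|^2=337/16$. Thus
$$\kappa_{1j}=\frac{16}{337}\Big(\frac7{20}+\frac{81}{1348}\Big)<\frac1{50},\qquad h_{1j}<-\frac1{40}+\frac1{50}<0.$$
By eq. 16, the PCA direction is a strict local maximizer.

**Proof of (c).** Time averaging under rotations can make a low rank actuator act isotropically. Trélat and Zuazua (2026) study this effect for controllability Gramians. We use a version of it for the Riccati equations. In real coordinates, let
$$W=\bigoplus_{k=1}^{N/2}\begin{pmatrix}0&k\\-k&0\end{pmatrix},\qquad A_\tau=-I+\tau W,\qquad \mathcal P(Z)=\frac1{2\pi}\int_0^{2\pi}e^{tW}Ze^{-tW}dt.$$
The map $\mathcal P$ fixes matrices that commute with $W$ and annihilates every commutator $[Z,W]$. On a symmetric matrix, it deletes the off-diagonal $2\times2$ blocks and replaces each diagonal block by the scalar matrix with the same trace.

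For $A=A_\tau$, eq. 8 reads
$$X^2-2X+\tau[X,W]=E. \tag{17}$$
Taking traces gives $\|X-I\|^2=N+\gamma d$, so $X$ is bounded uniformly in $\tau$ and $E$. Since $\mathcal R_{A_\tau}(2I)=0$, eq. 9 gives $X\succeq2I$.

Suppose $\tau_n\to\infty$ and $E_n\to E$ in $\mathcal O_\Gamma$, and let $X_\infty$ be any limit point of the corresponding solutions. Dividing eq. 17 by $\tau_n$ shows that $[X_\infty,W]=0$. Applying $\mathcal P$ to eq. 17 and passing to the limit then gives $X_\infty^2-2X_\infty=\mathcal P(E)$. As $X_\infty\succeq2I$, we conclude that
$$X_\infty=I+(I+\mathcal P(E))^{1/2}.$$
The same argument applies to $Y$. By compactness, the costs converge uniformly on $\mathcal O_\Gamma$, as $\tau\to\infty$, to
$$J_\infty(E)=\mathrm{Tr}\,\chi(\mathcal P(E)),\qquad \chi(e)=\big(1+\sqrt{1+e}\big)^{-2}.$$

The function $\chi$ is strictly convex and $\mathrm{Tr}\,\mathcal P(E)=\gamma d$. By Jensen's inequality, $J_\infty(E)\ge N\chi(\gamma d/N)$, with equality exactly when $\mathcal P(E)=(\gamma d/N)I$. Horn's theorem (1954) states that any vector majorized by a prescribed spectrum is the diagonal of a real symmetric matrix with that spectrum. So $\mathcal O_\Gamma$ contains a matrix with constant diagonal, and equality is attained.

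Let $V_0$ be the projector onto the first $d$ coordinates. Since $d$ is even, $\mathrm{Tr}(V_0E)=\mathrm{Tr}(V_0\mathcal P(E))$. Hence every minimizer of $J_\infty$ lies in the open set
$$\mathcal U=\Big\{E\in\mathcal O_\Gamma:\ \Big|\frac{\mathrm{Tr}(V_0E)}{\gamma d}-\frac dN\Big|<\eta\Big\}.$$
On a compact space, the property that all minimizers of a continuous function lie in a given open set survives small uniform perturbations. We can therefore fix a large $\tau$ for which all minimizers of the cost for $A_\tau$ lie in $\mathcal U$. The same then holds for
$$A=A_\tau-\delta(I-V_0)$$
when $\delta>0$ is small enough.

This matrix is stable and normal, has distinct eigenvalues, and has the range of $V_0$ as its unique PCA subspace. Finally, $\mathrm{Tr}(V_0E)/\gamma=\sum_{k=1}^d\cos^2\theta_k$, which proves (c). $\square$

### A.5 The reweighted objective

For data analysis, Kumar et al. take $\Gamma=I_d$ and minimize an estimate of $\mathrm{Tr}(\tilde PQ)$. With isotropic noise, $\tilde P$ solves
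$$A^\top\tilde P+\tilde PA+\Pi^{-2}-\tilde P\,\Pi E\,\Pi\tilde P=0.$$
For symmetric $A=-S$, substitution shows that $\tilde P=\Pi^{-1}Q\Pi^{-1}$. The objective is then $\mathrm{Tr}\big((2SQ)^2\big)$.

Take $N=2$ and $d=1$. If $C^\top$ is an eigenvector of $S$, the unobserved mode contributes exactly $1$, so the objective exceeds $1$. Now let $c=2240^{-1/2}$, $C=(1\ \ 0)$ and $S=c\begin{pmatrix}7&4\\4&7\end{pmatrix}$. Equation 10 gives
$$R=c\begin{pmatrix}48&1\\1&8\end{pmatrix},\qquad 2SQ=\frac1{80}\begin{pmatrix}17&37\\5&73\end{pmatrix},\qquad \mathrm{Tr}(\tilde PQ)=\frac{5988}{6400}<1.$$
Hence neither eigenvector minimizes the reweighted objective for this symmetric system.
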